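# Factor Rotations that Preserve the S-vine Copula Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factors are determined only up to rotation, whereas an S-vine copula is specified in fixed coordinates. We determine the stationary distributions for which the choice of coordinates can be immaterial. Suppose there are at least three factors, with a density that is positive exactly on a convex set. If the factors follow an S-vine for a non-null set of rotations, orthogonal or oblique, then their stationary distribution is Gaussian, Student $t$ or Pearson type II. Conversely, each of these is the stationary distribution of a process that follows an S-vine under every rotation. The margins, pair copulas and vine structure are unrestricted and may change with the rotation. No symmetry, smoothness or moment condition is imposed. For any other such distribution with finite variance, and almost every limiting second-moment matrix of the loadings, the principal components lie at a positive total variation distance from all simplified vines.

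**Keywords:** Factor rotation; Optimal transport; Principal component analysis; Simplifying assumption; Vine copula.

**JEL Classification:** C14; C32; C38; C46.

## 1. Introduction

### 1.1. Background

Han and Li (2025) study the approximate factor model
$$X_t=\Lambda F_t+\varepsilon_t, \tag{1.1}$$
in which the $K$ common factors follow a stationary vine (S-vine) copula with unknown margins. Principal component analysis (PCA) recovers only a rotation $R_0F_t$ of the factors. Since this rotation may destroy the vine structure, they estimate a second rotation together with the copula. In their two-factor simulations with four parametric families, the likelihood is insensitive to rotation only when the copula and the margins are both Gaussian.

There are two possible reasons for the sensitivity. Rotation may only move the pair copulas out of the chosen families, in which case richer families would remove the need to rotate. Or it may violate the simplifying assumption, under which the conditional copulas in the vine do not depend on the conditioning values. No choice of pair copulas could then help. We therefore ask which factor distributions remain S-vines after rotation when everything else in the model is free to adjust.

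### 1.2. Literature review

Nagler et al. (2022) introduce S-vines and characterize their graphs. Hobæk Haff et al. (2010) begin the study of which distributions satisfy the simplifying assumption.

The work closest to ours is Stöber et al. (2013), whose theorem numbers we quote from the preprint. They show that Gaussian and Student distributions are simplified. Among elliptical distributions with a differentiable generator, only these and the Pearson type II distributions have conditional laws in a fixed location-scale family (their Theorem 4.2). Among scale mixtures of normals, only the Gaussian and Student distributions are simplified in dimension at least four, or for all correlation matrices (their Theorem 4.3). They also treat Archimedean copulas. Each of these characterizations starts from a class indexed by one univariate function; see Nagler (2025) for a survey. Mroz et al. (2021) prove that simplified copulas are nowhere dense in total variation, but this does not describe the rotations of a given distribution.

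A second literature identifies rotations through restrictions on dependence. For independent components the exception is the Gaussian law, as in Maxwell's theorem and in Comon (1994). Mesters and Zwiernik (2024) and Ribot et al. (2025) replace independence by zero restrictions on moments or cumulants. Ma and Sun (2007) propose copula models for dependent sources. The simplifying assumption differs from these restrictions in that it leaves every pair copula free.

Our proof borrows several ideas. Cuesta-Albertos et al. (1993) observe that the coordinatewise monotone map between two laws with a common copula is an optimal transport. The smoothing estimate in Lemma B.5 is the classical one for Radon transforms and velocity averages (Golse et al., 1988). Ellipsoids are characterized among convex bodies by homothetic parallel sections and by affine reflections (see Soltan, 2019), and we use the reflection argument. The last step is the threshold-stability equation of Balkema and de Haan (1974).

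### 1.3. Contribution

Our contributions are as follows. First, we prove a dichotomy. For Gaussian, Student and Pearson type II laws, every rotation preserves the simplifying assumption. For every other density that is positive exactly on a convex set, almost no rotation does. Ellipticity is a conclusion here, and only the last edge of the vine is used. To our knowledge, this is the first characterization of these laws by the simplifying assumption that does not presuppose a form for the density.

Second, we show that such a density belongs to one of the three families once its parallel planar sections are homothetic for a non-null set of planes. This extends the ellipsoid theorem from convex bodies to functions that are merely integrable.

Third, we show that, outside the three families and for almost all loadings, more flexible pair copulas cannot replace the rotation step of Han and Li (2025).

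### 1.4. Organization of the Paper

Section 2 sets out the model and Section 3 states the main results. Section 4 gives examples that mark their limits, Section 5 applies them to PCA, and Section 6 concludes. Appendix A proves the main results, using the lemmas of Appendix B.

We write $\Vert\cdot\Vert$ for the Euclidean norm and $\Vert\cdot\Vert_2$ for the $L^2$ norm. A rotation is an element of $GL(K)$, which carries Lebesgue measure. The orthogonal group $O(K)$, spheres and sets of subspaces carry their invariant probability measures. A plane is a two-dimensional linear subspace. Functions that agree almost everywhere (a.e.) are identified.

## 2. Model and Admissible Rotations

### 2.1. Model setting

Let $\{F_t\}$ be strictly stationary, and let $F_t$ have density $f$ on $\mathbb R^K$. As in Nagler et al. (2022) and Han and Li (2025), S-vines are absolutely continuous and satisfy the simplifying assumption.

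**Definition 1.** Let $\mathcal M$ be the set of absolutely continuous laws on $\mathbb R^K$ for which some pair of coordinates has an almost surely constant conditional copula given the other $K-2$ coordinates. A rotation $H$ is *admissible* if the law of $HF_t$ lies in $\mathcal M$. The set of admissible rotations is denoted by $\mathcal A$.

The restriction of an S-vine to one date is a regular vine (Nagler et al., 2022, Theorem 2). The last edge of that vine joins two variables given all the others. Hence $H\in\mathcal A$ whenever $\{HF_t\}$ follows an S-vine, whatever its structure, order, margins and pair copulas.

### 2.2. Three elliptical families

**Definition 2.** Let $\mathcal P_d$ be the set of invertible affine images of the densities on $\mathbb R^d$ proportional to
$$e^{-\Vert x\Vert^2},\qquad (1+\Vert x\Vert^2)^{-k}\quad(k>d/2),\qquad (1-\Vert x\Vert^2)^k\,\mathbf 1(\Vert x\Vert<1)\quad(k>-1). \tag{2.1}$$
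These are the Gaussian, Student and Pearson type II laws.

Take a law in $\mathcal P_{K(p+1)}$ with equal block locations and a block Toeplitz scatter matrix. Its first $p$ blocks and its last $p$ blocks have the same distribution. It is therefore the law of $(F_t,\dots,F_{t+p})$ for a stationary Markov process of order $p$, which we call a *$\mathcal P$-autoregression*. Gaussian and Student vector autoregressions are examples, and $p=0$ gives independent observations.

## 3. Characterization

The results require one condition.

**Assumption 1.** We have $K\ge3$, and $f$ is positive a.e. on an open convex set $\Omega$ and zero outside it.

The support condition holds for any vine whose pair-copula densities are positive and whose marginal densities are positive exactly on intervals. It is preserved by rotation. The density may be unbounded or discontinuous, and it need not have moments.

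Two functions $u,v$ on a plane are *homothetic* if
$$v(y)=m\,u\big((y-\mu)/\sigma\big) \tag{3.1}$$
for some vector $\mu$ and some $m,\sigma>0$. The *sections* of $f$ along a plane $L$ are the functions $y\mapsto f(z+y)$ on $L$, indexed by $z\in L^\perp$. We say that $f$ has *homothetic sections along $L$* if, outside a null set of $z$, its nonzero sections are mutually homothetic.

**Proposition 3.1.** *Suppose that Assumption 1 holds and that $f$ has homothetic sections along a set of planes of positive measure. Then $f\in\mathcal P_K$.*

Homothetic sections have the same copula. The converse is false, because a copula ignores all monotone changes of the margins. Lemma B.2 shows, however, that agreement of the copulas in two suitable bases implies homothety. This leads to the main theorem.

**Theorem 3.2.** *Suppose that Assumption 1 holds.*

*(i) If $f\in\mathcal P_K$, then the law of $HF_t$ is a simplified vine for every rotation $H$ and on every regular vine structure.*

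*(ii) If $f\notin\mathcal P_K$, then $\mathcal A$ is a closed null subset of $GL(K)$. Moreover, for all $A,B\in GL(K)$, the set*
$$\{O\in O(K):\ AOB\in\mathcal A\} \tag{3.2}$$
*is a null subset of $O(K)$.*

**Remark 1.** Part (i) is essentially due to Stöber et al. (2013), and part (ii) contains their Theorem 4.3. Indeed, let $F_t=AS$ with $S$ spherical. Then $AOA^{-1}F_t$ has the law of $F_t$ for every orthogonal $O$. If this one law is a simplified vine, then (3.2) with $B=A^{-1}$ is all of $O(K)$, and so $f\in\mathcal P_K$.

The next theorem gives the corresponding statement for time series.

**Theorem 3.3.** *Let $f$ be a density satisfying Assumption 1. The following are equivalent.*

*(a) There is a process with stationary density $f$ such that $\{HF_t\}$ follows an S-vine for a non-null set of $H$ in $O(K)$ or in $GL(K)$.*

*(b) There is a process with stationary density $f$ such that $\{HF_t\}$ follows an S-vine for every rotation $H$ and on every S-vine structure.*

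*(c) $f\in\mathcal P_K$.*

*Every $\mathcal P$-autoregression has the invariance property in (b).*

**Remark 2.** Theorem 3.3 characterizes the stationary distribution. We do not classify the transition laws with property (b), and they need not be jointly elliptical. For example, an independent sequence of Student vectors has property (b), although two consecutive observations are not jointly Student.

## 4. Examples

The following examples show that neither part of Assumption 1 can be dropped, and that "null" cannot be replaced by "finite" in (3.2).

**Two factors.** Let $K=2$ and let the $F_t$ be independent with any common density. Every rotation is an S-vine with at most one nontrivial pair copula. Thus $K\ge3$ is necessary.

**A disconnected support.** Let $F_t$ be uniform on the union of the unit balls in $\mathbb R^3$ centred at $(0,0,\pm3)$. Let $O\in O(3)$ satisfy $|O_{33}|>1/3$. Given the third coordinate of $OF_t$, the first two are uniform on a single disc. An open set of orthogonal matrices is therefore admissible, although $f\notin\mathcal P_3$.

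**A large null set.** Let $F_t$ have independent coordinates. Suppose the first $K-1$ are standard normal and the last has a positive non-normal density, so that $f\notin\mathcal P_K$. Suppose $O\in O(K)$ has $O_{jK}=0$ for $j\ge3$. The last $K-2$ coordinates of $OF_t$ are then independent normals, independent of the first two, so $OF_t$ is a simplified vine. These matrices form a submanifold of codimension $K-2$, which is a hypersurface when $K=3$.

## 5. Application

We now return to (1.1). Let $F_t$ be centred with covariance matrix $\Sigma_F$. Let $N^{-1}\Lambda^\top\Lambda\to\Sigma_\Lambda$, where $N$ is the number of series. Under the usual conditions (Bai, 2003; Han and Li, 2025, Proposition 3.1), PCA estimates $R_0F_t$, where
$$R_0=V_0^{-1/2}U_0^\top\Sigma_\Lambda^{1/2}$$
and $U_0V_0U_0^\top$ is a spectral decomposition of $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}$. The vector $R_0F_t$ always has identity covariance, so the possible values of $R_0$ form a null subset of $GL(K)$. We therefore need the orthogonal statement (3.2).

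**Corollary 5.1.** *Suppose that Assumption 1 holds, that $F_t$ has finite variance and that $f\notin\mathcal P_K$. For Lebesgue-almost every positive definite $\Sigma_\Lambda$,*
$$\inf_{Q\in\mathcal M}d_{\rm TV}\big(\operatorname{Law}(R_0F_t),Q\big)>0. \tag{5.1}$$

Consequently, no S-vine fitted to the unrotated principal components estimates their stationary distribution consistently in total variation. This covers nonparametric pair copulas and data-driven structures, and it holds even when $\{F_t\}$ itself follows an S-vine.

Theorem 3.2 also explains the special role of the Gaussian case when $K\ge3$. A vine with positive pair-copula densities has a rectangular support, which excludes Pearson type II laws. The sub-Gaussian condition of Han and Li (2025) excludes Student laws. Under these two restrictions, the Gaussian law is the only exception. Without the moment condition, Student autoregressions follow an S-vine under every rotation, so the S-vine property alone does not restrict their rotation.

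Finally, suppose that the observations load on the current value and $p$ lags of a stationary Markov process $\{Y_t\}$ of order $p$. The static factor is then $F_t=(Y_t^\top,\dots,Y_{t-p}^\top)^\top$, and its law determines the whole process. Let it have finite variance and satisfy Assumption 1. By Corollary 5.1 and Theorem 3.2(i), $R_0F_t$ is a simplified vine for a non-null set of $\Sigma_\Lambda$ if and only if $\{Y_t\}$ is a $\mathcal P$-autoregression. This applies to a single dynamic factor when $p\ge2$.

## 6. Conclusion

Under Assumption 1, the simplifying assumption holds either for all rotations of the factors or for almost none. The first case occurs exactly for Gaussian, Student and Pearson type II distributions. In the second case, an S-vine factor model requires a rotation step for almost all loadings, however flexible its pair copulas are. We leave open the classification of the invariant transition laws. With two factors, the transition law is the only possible source of restrictions.

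## Appendix A. Proofs of the main results

We use two published results.

**(F1)** (McCann, 1995.) Let $P$ and $Q$ be probability laws on $\mathbb R^d$, with $P$ absolutely continuous. Any two gradients of convex functions $\mathbb R^d\to(-\infty,\infty]$ that carry $P$ to $Q$ agree $P$-a.e. No moments are required.

**(F2)** (Billingsley, 1966.) The invertible affine maps preserving an absolutely continuous probability law on $\mathbb R^d$ form a compact group. After an affine change of coordinates, it is a closed subgroup of $O(d)$.

A function on $\mathbb R^2$ is *elliptical* if it depends only on a positive definite quadratic form in $y-y_0$, for some $y_0$.

Each nonzero $u\in L^2(\mathbb R^2)$ is homothetic to exactly one function $g$ such that $g^2$ is a probability density with marginal medians zero and first marginal interquartile range one. Here we use lower quantiles. We call $g$ the *shape* of $u$. The shape and the parameters in (3.1) depend measurably on $u$, and the elliptical functions form an $F_\sigma$ subset of $L^2$. Applying this to the sections of a Borel version of $\sqrt f$ shows that the sets of planes used below are measurable.

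**Proof of Proposition 3.1.** Let $\mathcal L$ be the set of planes along which $f$ has homothetic sections.

*Step 1: the sections along almost every $L\in\mathcal L$ are elliptical.* For $K=3$, apply Lemma B.7 to $h=\sqrt f$.

For $K>3$, suppose that the planes in $\mathcal L$ with a non-elliptical shape have positive measure. By Fubini's theorem, they have positive measure among the planes of some three-dimensional subspace $S$. By Fubini's theorem again, $S$ has a translate with two properties. The restriction of $f$ to it is integrable and nonzero. For almost every one of these planes $L\subset S$, almost every nonzero section along $L$ within the translate has the shape associated with $L$. Applying Lemma B.7 on this translate gives a contradiction.

We remove the exceptional null set from $\mathcal L$.

*Step 2: $f$ has many reflection symmetries.* By Fubini's theorem, there is a set of unit vectors $v$ of positive measure such that $\mathcal L$ has positive measure among the planes containing $v$. Fix such a $v$, and let $U$ be the projection of $\Omega$ on $v^\perp$. For a.e. $z\in U$, the function $r\mapsto f(z+rv)$ is integrable and positive a.e. exactly on an interval. It therefore has a unique median $M(z)$.

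The restrictions of an elliptical function to parallel lines are symmetric about points that lie on one line. Hence $r\mapsto f(z+rv)$ is symmetric about $M(z)$ for a.e. $z$. Also, for a set of directions $w\in v^\perp$ of positive measure, $M$ is a.e. affine on almost every line in direction $w$.

Choose $K-1$ linearly independent such directions, and a small parallelepiped in $U$ with these edge directions. Interpolate linearly in one variable after another. By Fubini's theorem, for almost every choice of two nodes per variable, $M$ agrees a.e. on the parallelepiped with the resulting polynomial. This polynomial satisfies $w^\top(\nabla^2M)w=0$ for a set of $w$ of positive measure, so it is affine. Since $U$ is connected, $M$ is affine a.e. on $U$. Thus $f$ is invariant under the affine reflection
$$z+rv\mapsto z+(2M(z)-r)v.$$

*Step 3: $f$ is spherical after an affine change of coordinates.* By (F2), we may assume that the affine symmetries of $f$ form a closed subgroup of $O(K)$. By Step 2, this group contains the orthogonal reflection $\rho_v$ along $v$ for a set of $v$ of positive measure.

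Let $v$ be a density point that belongs to this set, and let $u\perp v$ be a unit vector. The set contains $v_n\to v$ with $(v_n-v)/\Vert v_n-v\Vert\to u$. The product $\rho_{v_n}\rho_v$ rotates $\operatorname{span}(v,v_n)$ through a nonzero angle tending to zero. Suitable powers of these products converge to any prescribed rotation of $\operatorname{span}(v,u)$. The group is therefore transitive on the sphere. Hence $f(x)=G(\Vert x\Vert^2)$, where $G>0$ a.e. on an interval $(0,r^*)$, with $r^*\le\infty$, and $G=0$ beyond it.

*Step 4: the radial function.* Take one plane in $\mathcal L$. Its sections $y\mapsto G(r+\Vert y\Vert^2)$ are integrable and mutually homothetic for a.e. $r\in(0,r^*)$. They share a centre, so they differ only by dilations and constant factors.

The function $\bar G(r)=\int_r^\infty G$ is finite, continuous and strictly decreasing on $(0,r^*)$, with limit zero. Put $q(\tau)=\bar G^{-1}(e^{-\tau})$, which is defined on an interval unbounded above. On the section with $r=q(\tau)$, the variable $\Vert y\Vert^2$ exceeds $q(\tau+s)-q(\tau)$ with probability $e^{-s}$. Hence
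$$q(\tau+s)-q(\tau)=a(\tau)\psi(s),\qquad s\ge0, \tag{A.1}$$
for a function $\psi$ and a positive function $a$. This holds for a dense set of $\tau$, and by continuity for all $\tau$.

Integrating (A.1) against a nonnegative test function of $\tau$ shows that $\psi$ is smooth. Then $q$ is smooth as well. Differentiating once and twice at $s=0$ gives $q'=a\psi'(0)$ and $q''=a\psi''(0)$. Since $q$ is strictly increasing, $q'(\tau)=ce^{\xi\tau}$ for some $c>0$ and $\xi\in\mathbb R$.

Now $G(q(\tau))=e^{-\tau}/q'(\tau)$. If $\xi=0$, then $G(r)\propto e^{-r/c}$, which is the Gaussian case. Otherwise $G(r)\propto|r-r_0|^{-1-1/\xi}$ on $(0,r^*)$ for some $r_0$. If $\xi<0$, then $r_0=r^*<\infty$, which is the Pearson type II case. If $\xi>0$, then $r^*=\infty$ and $r_0\le0$. Integrability of $f$ forces $r_0<0$ and $1+1/\xi>K/2$, which is the Student case. $\square$

**Proof of Theorem 3.2.** (i) Fixing some coordinates in (2.1) changes the function of the remaining ones only by a dilation and a constant factor, unless it vanishes. Integrating shows that the three families are closed under taking margins. They are also closed under invertible affine maps, and these maps preserve homothety of parallel sections. Thus the conditional densities of any two coordinates of $HF_t$, given any set of the others, are homothetic. They therefore share one copula.

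(ii) The map $H\mapsto\operatorname{Law}(HF_t)$ is continuous in total variation. By Lemma B.1, $\mathcal A$ is closed.

Suppose that (3.2) has positive measure. Replacing $F_t$ by $BF_t$, we may take $B=I$. There are finitely many pairs of coordinates. After permuting the rows of $A$, we may assume that the pair $(1,2)$ has a constant conditional copula for all $O$ in a closed set $\mathcal O$ of positive measure.

Let $c_1,c_2$ be the first two columns of $A^{-1}$, and let $L_0$ be their span. Conditioning on the last $K-2$ coordinates of $AOF_t$ restricts $F_t$ to a translate of $O^\top L_0$. For $O\in\mathcal O$, almost all nonzero sections along $O^\top L_0$ therefore have, after normalization, the same copula in the basis $(O^\top c_1,O^\top c_2)$.

Let $R_\phi$ rotate $L_0$ through the angle $\phi$ and fix $L_0^\perp$. Replacing $O$ by $R_\phi O$ leaves the plane $O^\top L_0$ unchanged and rotates its basis. By invariance of the measure on $O(K)$ and Fubini's theorem, the set $\{\phi:R_\phi O\in\mathcal O\}$ has positive measure for a set of $O$ of positive measure.

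For each such $O$, choose two distinct angles in this set, close enough that the axes of the two bases interlace. Almost every nonzero section is integrable and positive a.e. exactly on an open convex set. Lemma B.2 shows that $f$ has homothetic sections along $O^\top L_0$. These planes have positive measure, so $f\in\mathcal P_K$ by Proposition 3.1. This is a contradiction, and (3.2) is null.

Finally, the polar decomposition $(O,B)\mapsto OB$, with $B$ positive definite, is a diffeomorphism onto $GL(K)$. Fubini's theorem and (3.2) with $A=I$ show that $\mathcal A$ is null. $\square$

**Proof of Theorem 3.3.** Clearly (b) implies (a), and (a) implies (c) by Theorem 3.2(ii).

Let $\{F_t\}$ be a $\mathcal P$-autoregression of order $p$. Then so is $\{HF_t\}$. Fix any S-vine structure. By the proof of Theorem 3.2(i), the conditional copulas on edges within $p+1$ consecutive dates are constant. By stationarity they are translation invariant. Place independence copulas on all other edges. The resulting S-vine is Markov of order $p$ (Nagler et al., 2022, Theorem 3). It has the same law as $\{HF_t\}$ on $p+1$ consecutive dates, so the two processes have the same law. This proves the last assertion. Taking $p=0$ shows that (c) implies (b). $\square$

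**Proof of Corollary 5.1.** Direct calculation gives $R_0\Sigma_FR_0^\top=I$ and $R_0^\top V_0R_0=\Sigma_\Lambda$. Thus $R_0=O\Sigma_F^{-1/2}$ with $O\in O(K)$, and
$$\Sigma_\Lambda=\Sigma_F^{-1/2}O^\top V_0O\,\Sigma_F^{-1/2}.$$
The right side is a smooth function of $(O,V_0)$ between manifolds of the same dimension $K(K+1)/2$. It therefore maps null sets to null sets. By (3.2), $R_0\notin\mathcal A$ for almost every $\Sigma_\Lambda$. Lemma B.1 then gives (5.1). $\square$

## Appendix B. Technical lemmas

The first lemma is in the spirit of Mroz et al. (2021).

**Lemma B.1.** *For each pair of coordinates, the laws in $\mathcal M$ that have a constant conditional copula for that pair form a closed set in total variation. Hence $\mathcal M$ is closed.*

**Proof of Lemma B.1.** Let $f_n\to f$ in $L^1$, where $f_n$ has constant conditional copula $C_n$. Write $z$ for the conditioning variables. Along a subsequence, $f_n(\cdot,z)\to f(\cdot,z)$ in $L^1(\mathbb R^2)$ for a.e. $z$. When the limit has positive mass, the normalized laws converge to a law with continuous margins, so their copulas converge pointwise. The conditional copula of $f$ is therefore $\lim C_n$ for almost every such $z$. $\square$

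The axes of two bases of a plane *interlace* if the four lines are distinct and alternate around the origin.

**Lemma B.2.** *Let $p$ and $\tilde p$ be probability densities on a plane, each positive a.e. on an open convex set and zero outside it. Suppose that they have the same copula in each of two bases whose axes interlace. Then they are homothetic.*

**Proof of Lemma B.2.** Use the first basis as coordinates. The axes of the second basis have slopes of opposite signs. Rescaling one coordinate makes the product of these slopes $-1$. Positive rescaling does not affect copulas, so we may take both bases to be orthonormal.

Let $U$ be the convex set on which $p$ is positive. Let $T_i$ be the increasing map carrying the $i$th margin of $p$ to that of $\tilde p$. Then $T(x)=(T_1(x_1),T_2(x_2))$ is continuous on $U$, carries $p$ to $\tilde p$, and is the gradient of a convex function. The map built in the same way from the second basis has the same properties. By (F1) and continuity, the two maps agree on $U$.

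Let $(a_1,a_2)$ be the first vector of the second basis, so that $a_1a_2\ne0$. It follows that $a_1T_1(x_1)+a_2T_2(x_2)$ depends only on $a_1x_1+a_2x_2$. Applying $a_2\partial_1-a_1\partial_2$ gives $T_1'(x_1)=T_2'(x_2)$ in the sense of distributions on $U$. On each small rectangle, both sides equal one constant. Since $U$ is connected, $T(x)=\mu+\sigma x$ with $\sigma>0$. $\square$

Let $\Gamma$ be the group of transformations (3.1), acting on functions and tempered distributions on $\mathbb R^2$. Its Lie algebra acts by the operators in
$$\mathfrak g=\operatorname{span}\{1,\partial_1,\partial_2,E\},\qquad E=y_1\partial_1+y_2\partial_2 .$$
Derivatives are distributional, and $\mathfrak gg=\{Pg:P\in\mathfrak g\}$.

**Lemma B.3.** *Let $g\in L^2(\mathbb R^2)$ be nonzero. Suppose that $Zg=0$, where $Z$ is an affine vector field plus a constant. Then either $Z=0$, or the field generates a group affinely conjugate to $SO(2)$ and $g$ is elliptical. Moreover, $P\mapsto Pg$ is injective on $\mathfrak g$, and $\gamma\mapsto\gamma g$ is injective on $\Gamma$.*

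**Proof of Lemma B.3.** Composition with the flow of the field multiplies $g$ by constants. The flow has constant Jacobians, so it maps the finite measure $g^2dy$ to multiples of itself. Comparing total masses shows that it preserves this measure. By (F2), the flow is either trivial or conjugate to $SO(2)$. In the first case $Z=0$. In the second case periodicity forces the multiplier to be one, so $g$ is elliptical.

No field in $\mathfrak g$ generates rotations, which gives the first injectivity statement. No map $y\mapsto\mu+\sigma y$ with $\sigma>0$, other than the identity, lies in a compact group. This gives the second. $\square$

**Lemma B.4.** *Let $g\in L^2(\mathbb R^2)$ be nonzero. Suppose that a nonzero $W\in\mathfrak g$ satisfies $y_iWg\in\mathfrak gg$ for $i=1,2$. Then $g$ is elliptical.*

**Proof of Lemma B.4.** Write
$$W=c+\alpha^\top\nabla+\beta E,\qquad P_i=d_i+a_i^\top\nabla+b_iE,$$
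with $a_i=(a_{i1},a_{i2})^\top$, where $D_i=y_iW-P_i$ annihilates $g$. Put $n_i=\beta a_i-b_i\alpha$. The commutators are
$$\begin{aligned}
[y_1W,y_2W]&=(\alpha_2y_1-\alpha_1y_2)W,\\
[P_i,y_jW]&=(a_{ij}+b_iy_j)W+y_j\,n_i^\top\nabla,\\
[P_1,P_2]&=(b_2a_1-b_1a_2)^\top\nabla .
\end{aligned}$$
The operator $Z=[D_1,D_2]-(\alpha_2+b_2)D_1+(\alpha_1+b_1)D_2$ annihilates $g$, and it equals
$$\begin{aligned}
Z={}&(y_1n_2-y_2n_1)^\top\nabla+(\alpha_2+b_2)P_1-(\alpha_1+b_1)P_2\\
&+(a_{21}-a_{12})W+(b_2a_1-b_1a_2)^\top\nabla .
\end{aligned}\tag{B.1}$$
This is an affine vector field plus a constant. By Lemma B.3, we may assume that $Z=0$.

The linear part of the field in (B.1) is $C+\operatorname{Tr}(C)I$, where $C$ has columns $n_2$ and $-n_1$. Its vanishing forces $C=0$. Thus
$$\beta a_i=b_i\alpha,\qquad i=1,2. \tag{B.2}$$
We distinguish three cases. In each we use that the product of $g$ and a nonzero affine function is nonzero.

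*Case 1: $\beta\ne0$.* By (B.2), $P_i=\kappa_iW+d_i'$ for constants $\kappa_i,d_i'$. Thus $(y_i-\kappa_i)Wg=d_i'g$. Cross-multiplying gives
$$\{d_1'(y_2-\kappa_2)-d_2'(y_1-\kappa_1)\}g=0,$$
so $d_1'=d_2'=0$. Then $Wg$ is a multiple of a Dirac mass. But $Wg\in H^{-1}_{\rm loc}(\mathbb R^2)$, and this space contains no Dirac mass. Hence $Wg=0$, contrary to Lemma B.3.

*Case 2: $\beta=0$ and $\alpha\ne0$.* By (B.2), $b_1=b_2=0$. Then $Z=0$ reads $\alpha_2P_1-\alpha_1P_2=(a_{12}-a_{21})W$. Hence $\lambda Wg=0$, where $\lambda(y)=\alpha_2y_1-\alpha_1y_2-a_{12}+a_{21}$. The function $\lambda$ is constant in the direction $\alpha$, so $W(\lambda g)=0$. It follows that $g$ is a multiple of an exponential on almost every line in that direction. This is impossible for a nonzero $L^2$ function.

*Case 3: $W$ is constant.* We may take $W=1$. The first-order part of (B.1) is $2(b_2a_1-b_1a_2)^\top\nabla$. Since it vanishes, $b_2P_1-b_1P_2$ is a constant $c'$. Thus $(b_2y_1-b_1y_2-c')g=0$, and so $b_1=b_2=0$. Now $Z=0$ gives $a_{12}=a_{21}$.

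We have obtained $(y-d)g=A\nabla g$, where $A=(a_{ij})$ is symmetric. The matrix $A$ is invertible, since otherwise a nonzero affine function would annihilate $g$. Therefore
$$g\propto\exp\{(y-d)^\top A^{-1}(y-d)/2\}.$$
Square integrability makes $A$ negative definite, so $g$ is elliptical. $\square$

The remaining lemmas produce the operator $W$ without any smoothness assumption. For $h\in L^2(\mathbb R^3)$, $\theta\in\mathbb R^2$ and $s\in\mathbb R$, put
$$h_{\theta,s}(y)=h(y,s+\theta^\top y),\qquad y\in\mathbb R^2 .$$
Almost every plane in $\mathbb R^3$ is obtained from some $\theta$. For each $\theta$,
$$\int\Vert h_{\theta,s}\Vert_2^2\,ds=\Vert h\Vert_2^2. \tag{B.3}$$
Let $\{\varphi_k:k\in\mathbb N^2\}$ be the Hermite functions. Let $\mathcal H$ be the Hilbert space of tempered distributions with squared norm $\sum_k(1+\Vert k\Vert)^{-4}\langle u,\varphi_k\rangle^2$.

**Lemma B.5.** *The map $(\theta,s)\mapsto h_{\theta,s}$ belongs to the Sobolev space $H^1_{\rm loc}(\mathbb R^3;\mathcal H)$, and almost everywhere*
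$$\partial_{\theta_i}h_{\theta,s}=y_i\,\partial_sh_{\theta,s},\qquad i=1,2. \tag{B.4}$$

**Proof of Lemma B.5.** For a Schwartz function $\varphi$, let $R_\varphi(\theta,s)=\langle h_{\theta,s},\varphi\rangle$. Taking Fourier transforms in the last variable gives
$$\widehat R_\varphi(\theta,\tau)=\int\varphi(y)\,\widehat h(y,\tau)\,e^{\mathrm i\tau\theta^\top y}\,dy .$$
Hence $\partial_{\theta_i}R_\varphi=\partial_sR_{y_i\varphi}$. Plancherel's theorem in $\theta$ gives
$$\tau^2\int|\widehat R_\varphi|^2d\theta=(2\pi)^2\int|\varphi\widehat h|^2dy.$$
Integrating over $\tau$, we obtain
$$\Vert\partial_sR_\varphi\Vert_2=2\pi\Vert\varphi h\Vert_2\le2\pi\sup|\varphi|\,\Vert h\Vert_2 .$$
The Hermite functions are uniformly bounded. Their three-term recurrence gives $\sup|y_i\varphi_k|=O((1+\Vert k\Vert)^{1/2})$. Summing the squared bounds with weights $(1+\Vert k\Vert)^{-4}$, and using (B.3), proves the Sobolev property. Testing against each $\varphi_k$ gives (B.4). $\square$

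**Lemma B.6.** *Let $g\in L^2(\mathbb R^2)$ be nonzero, let $0\ne\epsilon_n\to0$, and let $\gamma_n\in\Gamma$ tend to the identity. Suppose that, as tempered distributions,*
$$(u_n-g)/\epsilon_n\to u',\qquad(\gamma_nu_n-g)/\epsilon_n\to v'.$$
*Then $v'-u'\in\mathfrak gg$.*

**Proof of Lemma B.6.** If infinitely many $\gamma_n$ equal the identity, then $v'=u'$. Otherwise, along a subsequence, $\gamma_n=\exp(r_nP_n)$ with $0<r_n\to0$ and $P_n\to P\ne0$ in $\mathfrak g$.

Let an asterisk denote the transpose. For each Schwartz function $\varphi$, we have $(\gamma_n^*\varphi-\varphi)/r_n\to P^*\varphi$ in the Schwartz topology. Since $u_n\to g$, the Banach–Steinhaus theorem gives $(\gamma_nu_n-u_n)/r_n\to Pg$. This limit is nonzero by Lemma B.3. We also have $(\gamma_nu_n-u_n)/\epsilon_n\to v'-u'$. Hence $r_n/\epsilon_n$ converges, and $v'-u'$ is a multiple of $Pg$. $\square$

**Lemma B.7.** *Let $h\in L^2(\mathbb R^3)$ be nonzero and let $\Theta\subset\mathbb R^2$ be measurable. Suppose that, for each $\theta\in\Theta$, the nonzero functions $h_{\theta,s}$ have a common shape $g_\theta$ outside a null set of $s$. Then $g_\theta$ is elliptical for a.e. $\theta\in\Theta$.*

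**Proof of Lemma B.7.** On $\mathcal D=\{(\theta,s):\theta\in\Theta,\ 0<\Vert h_{\theta,s}\Vert_2<\infty\}$ we have
$$h_{\theta,s}=\gamma_{\theta,s}\,g_\theta\quad\text{a.e.}, \tag{B.5}$$
with $\gamma_{\theta,s}\in\Gamma$ measurable.

Call a point of $\mathcal D$ *regular* if (B.4) and (B.5) hold there and, in each coordinate direction, there is a set of increments of density one at zero along which:

- the shifted point lies in $\mathcal D$ and satisfies (B.5);
- $\gamma$ converges to its value at the point;
- the difference quotients of $h$ converge in $\mathcal H$ to the partial derivative.

By Lemma B.5, $h_{\theta,s}$ has a locally absolutely continuous version on almost every coordinate line. Measurable functions are approximately continuous almost everywhere. Together with the Lebesgue density theorem, this shows that almost every point of $\mathcal D$ is regular.

Fix $\theta\in\Theta$ such that almost every $s$ with $(\theta,s)\in\mathcal D$ is regular, and such that $s\mapsto h_{\theta,s}$ has a locally absolutely continuous version $\bar h_s$. Almost every $\theta\in\Theta$ qualifies. Write $g=g_\theta$ and $\gamma_s=\gamma_{\theta,s}$, with parameters $(m_s,\mu_s,\sigma_s)$.

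*Step 1: comparing two sections.* At a regular $s$, Lemma B.6 with $u_n=g$ gives
$$\gamma_s^{-1}\partial_sh_{\theta,s}=P_sg$$
for a unique $P_s\in\mathfrak g$. By (B.4),
$$\gamma_s^{-1}\partial_{\theta_i}h_{\theta,s}=(\mu_{s,i}+\sigma_sy_i)P_sg .$$

Take two regular values $s$ and $r$. Let $\theta_n\to\theta$ in the $i$th coordinate direction, through increments allowed at both points. The functions $\gamma_s^{-1}h_{\theta_n,s}$ and $\gamma_r^{-1}h_{\theta_n,r}$ differ by elements of $\Gamma$ tending to the identity. Lemma B.6 therefore yields
$$y_i(\sigma_sP_s-\sigma_rP_r)g\in\mathfrak gg,\qquad i=1,2.$$
If $\sigma_sP_s$ takes two different values, Lemma B.4 completes the proof. Suppose from now on that it is constant over the regular $s$.

*Step 2: absolute continuity of the parameters.* Let $s_0$ be any point with $\bar h_{s_0}\in\Gamma g$. Near $s_0$ we have $\bar h_s\ne0$, so almost every nearby $s$ is regular. Hence $\bar h_s'=Q_s\bar h_s$ a.e., where $Q_s=\gamma_sP_s\gamma_s^{-1}\in\mathfrak g$.

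By Lemma B.3, the values of $Q\bar h_{s_0}$ on four suitable test functions determine $Q\in\mathfrak g$. By continuity, the corresponding $4\times4$ matrix for $\bar h_s$ has a bounded inverse near $s_0$. Thus $Q_s$ is integrable there.

Solve $\delta_s'=Q_s\delta_s$ in $\Gamma$, starting from the identity at $s_0$. For each test function $\varphi$, the function $\langle\delta_s^{-1}\bar h_s,\varphi\rangle$ is absolutely continuous with derivative zero. So $\bar h_s=\delta_s\bar h_{s_0}$ near $s_0$. By Lemma B.3, $(m_s,\mu_s,\sigma_s)$ has an absolutely continuous version there. Differentiating (3.1) gives
$$\sigma_sP_s=\sigma_s\frac{m_s'}{m_s}-(\mu_s')^\top\nabla-\sigma_s'E .$$

*Step 3: the contradiction.* It follows that $\sigma'$, $\mu'$ and $\sigma m'/m$ equal fixed constants near every such $s_0$. At least one such point exists by (B.3). Starting there, solve these differential equations on the maximal interval $J$ on which $\sigma>0$.

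Consider the set of $s\in J$ at which $\bar h_s$ equals this solution applied to $g$. It is nonempty, closed in $J$ by continuity, and open by Step 2. It is therefore all of $J$, and (B.3) gives
$$\int_Jm_s^2\sigma_s^2\,ds\le\Vert h\Vert_2^2<\infty .$$
If $\sigma'=0$, then $J=\mathbb R$ and $m_s$ is an exponential function of $s$. If $\sigma'\ne0$, then $\sigma_s$ runs through $(0,\infty)$ at constant speed and $m_s$ is a multiple of a power of $\sigma_s$. The integral diverges in both cases, which is a contradiction. $\square$
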